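# Sample Complexity of Denoiser Adaptation under Lipschitz Domain Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play (PnP) reconstruction often uses a denoiser trained on a source domain and adapted with a few target images. Existing analyses bound the effect of the remaining mismatch, but not the number of images needed to reduce it. We study this number when the source law on $\mathbb R^d$ is known and has spectral gap at least one, and the target is its image in $\mathbb R^{4d}$ under an unknown 1-Lipschitz map. The error is the squared mismatch per pixel from the target posterior-mean denoiser, averaged over noise levels. For each such source, we bound the minimax error above and below by one geometric quantity, its *Lipschitz width*.

Two very different worst-case rates follow. For fixed small $\varepsilon$ and large $d$, log-Sobolev sources need $d^{\Theta(1/\varepsilon)}$ images to reach error $\varepsilon$. With only a spectral gap, $d^{\exp(\Omega(1/\varepsilon))}$ images can be necessary, and error $c/\log d$ can require $\exp(cd/\log d)$ images. The hard sources are generated from latent spaces of nonnegative curvature. For this whole class, $d^{\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))}$ images suffice. The lower bounds apply to every adaptation method. The upper bounds use an exhaustive search and are not computationally efficient.

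## 1 Introduction

Plug-and-play methods solve an imaging inverse problem by alternating a data-consistency step with a denoiser (Venkatakrishnan et al., 2013). The denoiser carries the prior, so reconstruction suffers when it was trained on the wrong domain. Shoushtari et al. (2024) quantify this effect for PnP-ADMM. Xu, Li and Tang (2026) do so for proximal gradient descent (PnP-PGD). Their stationarity bound contains the average squared discrepancy from a target proximal map, which they call *proximal mismatch*. They reduce it experimentally by few-shot fine-tuning with the proximal matching loss of Fang et al. (2024).

These results take the mismatch as given. They leave open how many target images are needed to make it small, and which property of the source determines that number. Classical nonparametric bounds are exponential in the number of pixels. Isoperimetry is a natural candidate for avoiding this cost, and its two standard forms are the log-Sobolev inequality and the weaker Poincaré inequality, or spectral gap.

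We study the question for an unknown Lipschitz shift of a known source with a spectral gap. The shift has no parametric form, the two domains need not overlap, and the target images are unpaired. We show that the difficulty is determined by the number of principal components needed to describe Lipschitz features of the source. Estimating this number separates the two inequalities. Write the sample size as $n=d^u$. In the ranges of Theorem 3.2, the worst-case error has order $1/u$ for log-Sobolev sources, but is at least of order $1/\log u$ for sources with a spectral gap.

Table 1 lists the closest results. Bizeul and Klartag (2025) obtain the rate $1/u$ for scalar Lipschitz regression with labels, under log-concave laws with the Gaussian rate of polynomial approximation. Baliga (2026) determines the cost of learning laws with bounded log-density Hessian and bounded posterior covariances. He also proves an exponential lower bound for mixtures with distant components. Both works rest on polynomials in the pixel values. Our sources may be singular and far from log-concave, and our hard examples have a dimension-free spectral gap.

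| Work | Task | Assumptions | Guarantee |
|---|---|---|---|
| Shoushtari et al. (2024); Xu et al. (2026) | PnP convergence | Regular target denoiser | In terms of a given mismatch |
| Bizeul and Klartag (2025) | Scalar regression | Log-concavity, Gaussian approximation rate | $\Theta(1/u)$ |
| Baliga (2026) | Learning a law, loss $W_2^2/d$ | Bounded Hessian and posterior covariance | $\Theta(1/u^3)$ |
| This paper | Adaptation | Log-Sobolev source | $\Theta(1/u)$ |
| This paper | Adaptation | Latent spectral gap, nonnegative curvature | $\Omega(1/\log u)$, $O(\log\log u/\log u)$ |

*Table 1: Related guarantees for $n=d^u$ samples, with $u$ large and fixed and $d\to\infty$.*

The paper makes three contributions.

- **A characterization for each source.** For every source with spectral gap at least one, the Lipschitz width determines the minimax adaptation error for $n\le e^{d/2}$. This holds up to constants, a polynomial factor in the sample size and an additive term $O(\log^2 d/d)$.
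- **A doubly exponential lower bound.** A spectral gap allows the sample size to grow doubly exponentially in $1/\varepsilon$. The same bound applies to learning a general law with a spectral gap, or its denoisers, from scratch.
- **Matching upper bounds.** We obtain the optimal order for log-Sobolev sources. For sources generated from a nonnegatively curved latent space with a spectral gap, we match the lower bound up to a factor $\log\log u$.

## 2 Background and Problem Setup

Throughout, $c$ and $C$ denote positive absolute constants, and $d$ exceeds an absolute constant. We write $W_1,W_2$ for the Euclidean Wasserstein distances and $Z$ for an independent standard Gaussian vector.

**Inverse problems.** Given $y=Ax+e$, PnP-PGD with denoiser $\mathsf D$ computes
$$
x_0=A^\top y,\qquad x_{k+1}=\mathsf D\big(x_k-\eta A^\top(Ax_k-y)\big).\tag{1}
$$

**Domain shift.** The learner knows a source law $q$ on $\mathbb R^d$. The target law $p$ is the law of $U=S(X)$, where $X\sim q$ and $S:\mathbb R^d\to\mathbb R^{4d}$ is an unknown 1-Lipschitz map. The learner observes $n$ independent target images. The factor four lets the target have additional channels. It can be removed from the worst-case results (Remark 3.1).

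**Mismatch.** For $t>0$, let $Y_t=U+t^{-1/2}Z$. Our target reference is
$$
\mathsf D_{p,t}(y)=\mathbb E[U\mid Y_t=y].
$$
It is the proximal map of a possibly nonconvex regularizer (Gribonval, 2011; Gribonval and Nikolova, 2021). For a family of denoisers $\widehat{\mathsf D}=(\widehat{\mathsf D}_t)_{t>0}$, define
$$
\mathcal M(\widehat{\mathsf D},p)=\sup_{T>0}\frac1{Td}\int_0^T\mathbb E\big\|\widehat{\mathsf D}_t(Y_t)-\mathsf D_{p,t}(Y_t)\big\|^2\,dt .
$$
The integrand equals the excess denoising risk. The minimax errors for the denoisers and for the law are
$$
\mathcal R_n(q)=\inf_{\widehat{\mathsf D}}\sup_S\mathbb E\,\mathcal M(\widehat{\mathsf D},p),
\qquad
\mathcal W_n(q)=\inf_{\widehat p}\sup_S\frac{\mathbb E\,W_2^2(\widehat p,p)}d .
$$
The infima range over all procedures that use $q$ and the $n$ images.

### 2.1 Structured Sources

**Log-Sobolev sources.** A law satisfies $\mathrm{LSI}(\kappa)$ if $\operatorname{Ent}(f^2)\le2\kappa\,\mathbb E\|\nabla f\|^2$ for all smooth Lipschitz $f$. Let $\mathcal Q_{\rm LS}$ be the laws on $\mathbb R^d$ satisfying $\mathrm{LSI}(1)$. This class contains every 1-Lipschitz image of a standard Gaussian.

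**Sources with a latent spectral gap.** Let $\mathcal V$ be a complete connected Riemannian manifold without boundary, of any dimension. Let $\pi=e^{-H}\mathrm{vol}$ be a probability measure on $\mathcal V$, with $H$ smooth, such that
$$
\mathrm{Ric}+\nabla^2H\succeq0,\qquad \operatorname{Var}_\pi f\le\mathbb E_\pi\|\nabla f\|^2\quad\text{for all }f.
$$
Let $\mathcal Q_{\rm gap}$ be the images of such measures under 1-Lipschitz generators $g:\mathcal V\to\mathbb R^d$. After scaling, the admissible latent laws include smooth positive log-concave densities and the uniform laws on spheres, tori and rotation groups.

## 3 Theory

We first define the Lipschitz width and show that it controls adaptation from both sides. We then estimate it for the two classes of sources. The minimax rates follow by combining these results.

### 3.1 Basic Assumption and the Lipschitz Width

**Assumption 3.1 (Spectral gap).** For every smooth Lipschitz $f:\mathbb R^d\to\mathbb R$, we have $\operatorname{Var}_qf\le\mathbb E_q\|\nabla f\|^2$.

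Both classes satisfy this assumption. For 1-Lipschitz maps $\Phi:\mathbb R^d\to\mathbb R^M$ and $f:\mathbb R^d\to\mathbb R$, it gives
$$
\operatorname{tr}\operatorname{Cov}\Phi(X)\le d,\qquad
\mathbb P\big(|f(X)-\mathbb Ef(X)|\ge s\big)\le6e^{-s}.\tag{2}
$$
The first bound follows from $\|\nabla\Phi\|_F^2\le d$ after mollification. For the second, see Bobkov and Ledoux (1997).

For a square-integrable random vector $U$, let $\tau_N(U)$ be its smallest root-mean-square distance from an affine subspace of dimension at most $N$. Thus $\tau_N(U)^2$ is the sum of the eigenvalues of $\operatorname{Cov}U$ after the largest $N$, and
$$
|\tau_N(U)-\tau_N(U')|\le\|U-U'\|_{L^2}.\tag{3}
$$
The *Lipschitz width* of the source is
$$
w_N(q)=\frac1d\sup\big\{\tau_N(\Phi(X))^2:\ M\ge1,\ \Phi:\mathbb R^d\to\mathbb R^M\text{ is 1-Lipschitz}\big\}.
$$
This is a width in the sense of Kolmogorov. The feature dimension $M$ is unrestricted.

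### 3.2 The Width Determines the Adaptation Error

**Lemma 3.1 (Transport error controls mismatch).** If $p$ and $\widehat p$ have finite second moments, then $\mathcal M(\mathsf D_{\widehat p},p)\le W_2^2(\widehat p,p)/d$. Hence $\mathcal R_n(q)\le\mathcal W_n(q)$.

*Proof.* See Appendix A.1.

**Theorem 3.1 (Adaptation from a given source).** Suppose that Assumption 3.1 holds.

1. If $N\ge1$ and $n\ge CNd\log d$, then
$$
\mathcal R_n(q)\le\mathcal W_n(q)\le C\Big(w_N(q)+\frac{\log^2d}{d}\Big).
$$
2. If $1\le n\le e^{d/2}$, then
$$
\mathcal R_n(q)\ge c\,w_{nd}(q)-\frac Cd .
$$

*Proof.* See Appendices A.2 and A.3.

### 3.3 Widths of Structured Sources

For real $k\ge1$, put $N_d(k)=\lceil(C_*k(d+k))^k\rceil$, where $C_*$ is a sufficiently large absolute constant.

**Proposition 3.1 (Log-Sobolev sources).** If $q$ satisfies $\mathrm{LSI}(\kappa)$ and $N\ge N_d(k)$, then $w_N(q)\le25\kappa/k$.

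*Proof.* See Appendix B.1.

Counting eigenvalues through hypercontractivity is a known idea; see Milman (2018). Composing with a Gaussian channel lets us use it without any curvature or smoothness assumption.

**Proposition 3.2 (Latent spectral gap).** If $q\in\mathcal Q_{\rm gap}$, $0<\varepsilon\le1$ and $N>N_d\big((2/\varepsilon)^{2/\varepsilon}\big)$, then $w_N(q)\le C\varepsilon$.

*Proof.* See Appendix B.2.

The proof decomposes the source into heat-kernel pieces, each of which satisfies a log-Sobolev inequality. At a suitable time, the square root of the feature second-moment matrix varies slowly from piece to piece. The spectral gap makes it nearly constant, so the principal components of one piece serve the whole source. Choosing a time with little entropy production is in the spirit of Benjamini et al. (2015). The matrix estimate is an infinitesimal relative of the inequality of Araki and Yamagami (1981).

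**Proposition 3.3 (Sources of large width).**

1. The standard Gaussian law on $\mathbb R^d$ satisfies $w_N\ge1/(4\pi k)$ for integers $1\le k\le d$ and $N\le\binom dk$.
2. Let $j\ge1$ and $m\ge\max(20j,50)$ be integers with $d\ge C_1m\log(2j)$, where $C_1$ is an absolute constant. There is $q\in\mathcal Q_{\rm gap}$, generated from a flat $m$-dimensional torus, such that
$$
w_N(q)\ge\frac m{1000\,d}\qquad\text{for all }N\le\Big(\frac m{10j}\Big)^j .
$$

*Proof.* See Appendix B.3.

The torus in part 2 has very many frequencies comparable to its lowest one. Their number is exponential in $j$, while embedding the torus costs only $\log j$ pixels per latent coordinate. This produces the double exponential. Khot and Naor (2006) used tori without low frequencies to prove nonembeddability results. The tradeoff between short lattice vectors and volume is the subject of the reverse Minkowski theorem (Regev and Stephens-Davidowitz, 2017), which we do not use.

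### 3.4 Minimax Rates

**Theorem 3.2 (Log-Sobolev inequality versus spectral gap).** Let $u=\log n/\log d$ and $\ell=3+\log u$. There is an absolute constant $c_0>0$ such that the following hold.

1. For $d\le n\le e^{\sqrt d}$,
$$
\frac cu\le\sup_{q\in\mathcal Q_{\rm LS}}\mathcal R_n(q)\le\sup_{q\in\mathcal Q_{\rm LS}}\mathcal W_n(q)\le\frac Cu .
$$
2. For $d\le n\le e^{c_0d/\log d}$,
$$
\frac c\ell\le\sup_{q\in\mathcal Q_{\rm gap}}\mathcal R_n(q)\le\sup_{q\in\mathcal Q_{\rm gap}}\mathcal W_n(q)\le\frac{C\log\ell}{\ell}.
$$

*Proof.* See Appendix A.4.

Solving for $n$ gives the sample sizes stated in the abstract. The contrast is large when the error is a small multiple of $1/\log d$. Then $\exp(C\log^2d)$ images suffice for every source in $\mathcal Q_{\rm LS}$, while $\exp(c_0d/\log d)$ images fail for some source in $\mathcal Q_{\rm gap}$.

A 1-Lipschitz image of a source also has spectral gap at least one. The lower bound in part 2 therefore has a consequence that involves no source.

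**Corollary 3.1 (Learning under a spectral gap).** Let $d\le n\le e^{c_0d/\log d}$. Over all laws on $\mathbb R^{4d}$ with spectral gap at least one, the minimax values of $\mathbb E\mathcal M$ and $\mathbb EW_2^2/d$ are at least $c/\ell$.

**Remark 3.1 (Equal dimensions).** Theorem 3.2 also holds, with other constants, when source and target have the same dimension, a multiple of four. Appendix A.2 only needs the target dimension to be at most $4d$. For the lower bounds, pad the source with $3d$ zero coordinates. This preserves both classes and the set of possible targets.

## 4 Minimum-Distance Adaptation

### 4.1 The Procedure

The upper bounds use a minimum-distance estimator in the style of Yatracos (1985). Fix $N$ and put $r=(d\,w_N(q)+1)^{1/2}$.

1. Choose a maximal family $S_1,\dots,S_M$ of shifts with $\mathbb ES_i(X)=0$ whose pairwise distances in $L^2(q)$ exceed $4r$. Let $p_i$ be the law of $S_i(X)$.
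2. For each pair, choose a 1-Lipschitz $f_{ij}$ with $\int f_{ij}\,d(p_i-p_j)=W_1(p_i,p_j)$. Define $\|\nu-\nu'\|_{\mathcal F}=\max_{i,j}|\int f_{ij}\,d(\nu-\nu')|$.
3. Let $\overline U$ be the mean of the target images, and let $\widetilde P_n$ be the empirical law of the centered images $U_i-\overline U$. Choose $\widehat\imath$ minimizing $\|p_i-\widetilde P_n\|_{\mathcal F}$.

The adapted prior $\widehat p$ is $p_{\widehat\imath}$ translated by $\overline U$. The adapted proximal denoisers are $\mathsf D_{\widehat p,t}$.

### 4.2 Fine-Tuning for PnP-PGD

The adapted prior also supplies synthetic images on which a denoiser can be trained through the iteration (1). Let $y=AU+e$, where $e$ is independent of $U$ and has a known law with finite variance. Define
$$
\mathcal E_p(\mathsf D)=\big(\mathbb E\|x_K-U\|^2/d\big)^{1/2},\qquad U\sim p.
$$

**Proposition 4.1 (Transfer of reconstruction error).** Let $\|A\|\le1$ and $0<\eta\le1$. Let $\mathcal D$ be any family of $L$-Lipschitz denoisers, with $L\ge1$. If $\widehat{\mathsf D}$ minimizes $\mathcal E_{\widehat p}$ over $\mathcal D$, then
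$$
\mathcal E_p(\widehat{\mathsf D})\le\inf_{\mathsf D\in\mathcal D}\mathcal E_p(\mathsf D)+2(K+2)L^K\,\frac{W_2(\widehat p,p)}{\sqrt d}.
$$

*Proof.* See Appendix A.5.

For fixed $K$ and $L$, one adapted prior thus serves all such forward operators and denoiser families. The size of the family does not enter the bound.

## 5 Conclusion

For a known source with a spectral gap, the Lipschitz width determines how many images are needed to adapt to an unknown Lipschitz shift. At fixed accuracy, this number is polynomial in the dimension for both classes studied here. In the worst case, the degree is linear in $1/\varepsilon$ under a log-Sobolev inequality and at least exponential in $1/\varepsilon$ under a spectral gap.

Several questions remain. Proposition 3.2 uses nonnegative latent curvature, and we do not know whether Assumption 3.1 alone implies a polynomial sample size. A factor $\log\ell$ separates the bounds in Theorem 3.2(2). The estimator knows the source exactly and uses an exhaustive search. Finally, our reference is the posterior mean on Gaussian-corrupted images. We make no claim about mismatch from the MAP denoiser along a PnP trajectory.

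## Appendix A. Proofs

We repeatedly use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

### A.1 Proof of Lemma 3.1

The mismatched estimation formula of Verdú (2010) states that
$$
\int_0^T\mathbb E\|\mathsf D_{\widehat p,t}(Y_t)-\mathsf D_{p,t}(Y_t)\|^2dt
=2\,\mathrm{KL}\big(p*\mathcal N(0,I/T)\,\big\|\,\widehat p*\mathcal N(0,I/T)\big).
$$
Write both convolutions as mixtures over an optimal coupling of $p$ and $\widehat p$. By joint convexity of relative entropy, the right side is at most $TW_2^2(\widehat p,p)$. ∎

### A.2 Proof of Theorem 3.1(1)

**Size of the family.** Take any finite family as in step 1 of Section 4.1. The map $\Phi=M^{-1/2}(S_1,\dots,S_M)$ is 1-Lipschitz and centered. Let $E\subset L^2(q)$ be spanned by its first $N$ principal component scores. Then
$$
\frac1M\sum_{i=1}^M\operatorname{dist}(S_i,E^{4d})^2=\tau_N(\Phi(X))^2\le r^2 .
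$$
At least half of the $S_i$ lie within $\sqrt2\,r$ of $E^{4d}$. Their projections are more than $(4-2\sqrt2)r>1$ apart, and have norm at most $\sqrt d$ by (2). Comparing volumes gives
$$
M\le2(1+2\sqrt d)^{4dN}.
$$
A maximal family therefore exists, has $\log(2M)\le CNd\log d$, and approximates every centered shift within $4r$.

**From $W_1$ to $W_2$.** Fix $p_i,p_j$, and put $\delta=d^{-2}$ and $s=\log(6/\delta)$. Let $B$ be a closed set with $p_i(B)>\delta$, and let $f=\operatorname{dist}(\cdot,B)$. By (2), $\int f\,dp_i\le s$. Hence $\int f\,dp_j\le W_1(p_i,p_j)+s$, and (2) gives
$$
p_j\big(f\le W_1(p_i,p_j)+2s\big)\ge1-\delta\ge p_i(B)-\delta .
$$
The inequality between the outer terms is trivial when $p_i(B)\le\delta$. By Strassen's theorem, some coupling of $p_i,p_j$ has distance at most $W_1(p_i,p_j)+2s$ outside an event of probability $\delta$. Both laws have fourth moment at most $Cd^2$, by (2). The exceptional event thus contributes at most $C$ to the mean squared distance, and
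$$
W_2(p_i,p_j)\le W_1(p_i,p_j)+C\log d.\tag{4}
$$

**Selection.** Let $p^\circ$ be the centered target law, and let $\Delta=\|\widetilde P_n-p^\circ\|_{\mathcal F}$. Replacing $\overline U$ by $\mathbb EU$ changes $\Delta$ by at most $\|\overline U-\mathbb EU\|$, whose mean square is at most $d/n\le1$. After this replacement, $\Delta$ is the maximum of at most $M^2$ absolute sample means of centered variables satisfying (2). Since $n\ge C\log(2M)$, Bernstein's inequality gives $\mathbb E\Delta^2\le C$.

Choose $i_*$ with $W_2(p_{i_*},p^\circ)\le4r$. The seminorm $\|\cdot\|_{\mathcal F}$ is bounded by $W_1$ and equals it on pairs from the family. Therefore
$$
W_1(p_{\widehat\imath},p_{i_*})\le2\|p_{i_*}-\widetilde P_n\|_{\mathcal F}\le8r+2\Delta .
$$
With (4), this yields
$$
W_2(\widehat p,p)\le12r+2\Delta+\|\overline U-\mathbb EU\|+C\log d .
$$
Square, take expectations and apply Lemma 3.1. ∎

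### A.3 Proof of Theorem 3.1(2)

We use a Gaussian random field as the unknown shift. Random fields are a standard device for lower bounds, also used by Baliga (2026). Here the field is built from features that nearly attain the width.

Put $N=nd$ and $w=w_N(q)$. We may assume that $wd$ exceeds a large absolute constant, since otherwise the claim is trivial.

**Features.** Choose a 1-Lipschitz $\Phi:\mathbb R^d\to\mathbb R^M$ with $\tau_N(\Phi(X))^2\ge wd/2$. Convolve it with $\mathcal N(0,I/d)$. This changes it by at most one uniformly. By Pinsker's inequality, the new Jacobian is $\sqrt d$-Lipschitz in operator norm.

Center the resulting map and remove its first $N$ principal components. By (2) and (3), we obtain a 1-Lipschitz map $\psi$, with $\sqrt d$-Lipschitz Jacobian, such that
$$
\tau^2:=\mathbb E\|\psi(X)\|^2\ge\frac{wd}4,\qquad \mathbb E\,\psi(X)\psi(X)^\top\preceq\frac dNI=\frac1nI.
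$$
Let $X_1,\dots,X_n,X$ be independent with law $q$, and let $P$ project onto the span of $\psi(X_1),\dots,\psi(X_n)$. Then $\mathbb E\|P\psi(X)\|^2\le1$ and $\operatorname{Var}\|\psi(X)\|\le1$. Since $\tau$ is large,
$$
\mathbb P\big(\|(I-P)\psi(X)\|\ge\tau/2\big)\ge0.98.\tag{5}
$$

**A Lipschitz shift.** Let $G$ be a $3d\times M$ standard Gaussian matrix. Suppose that $R$ is $\theta$-Lipschitz on a ball of radius $\rho$ in $\mathbb R^d$ and vanishes at its center. Its image has radius at most $\theta\rho$. By the Sudakov–Fernique inequality, the image has Gaussian width at most $\theta\rho\sqrt d$. Chevet's inequality in the form of Gordon (1985) gives $\mathbb E\sup\|GR\|\le\theta\rho(\sqrt d+\sqrt{3d})$. Gaussian concentration then yields
$$
\mathbb P\big(\sup\|GR\|>5\rho\sqrt d\big)\le e^{-2d/\theta^2},\qquad 0<\theta\le1.\tag{6}
$$

Fix $x$, and consider the balls around $x$ with radii $\rho=2^kd^{-1/2}\le8d$, $k\in\mathbb Z$. Apply (6) to the following maps:

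- $\psi-\psi(x)$, with $\theta=1$, for the $O(\log d)$ values $k\ge0$;
- the linear part of $\psi$ at $x$, with $\theta=1$, once;
- the first-order Taylor remainder at $x$, with $\theta=2^k$, for every $k<0$.

Outside an event of probability $C(\log d)e^{-2d}$, we obtain
$$
\|G\psi(x')-G\psi(x)\|\le15\sqrt d\,\|x'-x\|\quad\text{whenever }\|x'-x\|\le4d.\tag{7}
$$
Call $x$ *good* if (7) holds and $\|x-\mathbb EX\|\le2d$. By (2), a random source point fails to be good with probability at most $7e^{-d}$. Since $n\le e^{d/2}$, all of $X_1,\dots,X_n,X$ are good with probability at least $0.99$.

The map $G\psi/(15\sqrt d)$ is 1-Lipschitz on the good set. For each $G$, fix a 1-Lipschitz extension $h_G$ and define the admissible shift
$$
S_G(x)=2^{-1/2}\big(x,h_G(x)\big).
$$

**Risk of the reference.** Let the noise variance be $s=1/t$. Multiplying the first $d$ coordinates of $Y_t$ by $\sqrt2$ gives $X+\sqrt{2s}\,Z$. Applying $S_G$ to this vector estimates $U$ with mean squared error at most $2sd$. So the reference denoiser has risk at most $2sd$, for every $G$.

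**Risk of the learner.** Let $s\le s_0:=\tau^2/(2\cdot10^5d)$. First consider the experiment in which $h_G$ is replaced everywhere by $G\psi/(15\sqrt d)$. Condition on $X_1,\dots,X_n,X$ and the training images. The last $3d$ coordinates of the test image are then independent Gaussians, each with variance
$$
v=\frac{\|(I-P)\psi(X)\|^2}{450\,d}.
$$
On the event in (5), $v\ge100s$. After also conditioning on $Y_t$, these coordinates remain independent Gaussians, with variance $vs/(v+s)\ge0.99s$.

A ball has the largest Gaussian probability when it is centered at the mean. The squared error of any estimate therefore stochastically dominates $0.99s\chi^2_{3d}$. For large $d$, this exceeds $2.8sd$ with probability at least $0.99$.

Consequently, with probability at least $0.96$, all $n+1$ points are good and the error exceeds $2.8sd$. On this event, the modified and true experiments coincide. Let $\alpha(G,t)$ be its conditional probability given $G$, which does not depend on the choice of extension. The expected excess risk under $S_G$ is at least $(2.8\,\alpha(G,t)-2)d/t$. The average of this lower bound over $G$ is at least $d/(2t)$.

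Take $T=2/s_0$ and integrate over $T/2\le t\le T$. For some $G$,
$$
\mathbb E\,\mathcal M(\widehat{\mathsf D},p)\ge\frac{\log2}{2T}\ge cw .\qquad∎
$$

### A.4 Proof of Theorem 3.2

**Upper bounds.** Returning the point mass at the first image shows that $\mathcal W_n\le2$. We may thus assume that $u$ is large. Put $k=u/5\in[1,d]$ and $N=N_d(k)+1$. For large $d$, we have $N\le d^{3k}$, so $CNd\log d\le d^{5k}=n$.

Proposition 3.1 gives $w_N\le125/u$ on $\mathcal Q_{\rm LS}$. For $\varepsilon=4\log\ell/\ell$, we have $(2/\varepsilon)^{2/\varepsilon}\le e^{\ell/2}\le k$. Proposition 3.2 therefore gives $w_N\le C\log\ell/\ell$ on $\mathcal Q_{\rm gap}$. Apply Theorem 3.1(1). In both ranges, the term $\log^2d/d$ is absorbed.

**Lower bound in part 1.** Take $k=\lceil4u\rceil\le\sqrt d$. Then $\binom dk\ge d^{k/2}\ge n^2\ge nd$. Proposition 3.3(1) gives $w_{nd}\ge c/u$ for the Gaussian source. Apply Theorem 3.1(2).

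**Lower bound in part 2.** Use Proposition 3.3(2) with $m=\lfloor d/(C_1\log(2j))\rfloor$ and the following choice of $j$.

- If $n\le\exp(d^{1/3})$, take $j=\lceil4u\rceil$. Then $m/(10j)\ge\sqrt d$ for large $d$.
- Otherwise, take $j=\lceil2\log_2n\rceil$. If $c_0$ is small enough, then $m/(10j)\ge2$. In this case $\ell\ge\frac14\log d$.

In both cases, $(m/(10j))^j\ge n^2\ge nd$ and $\log(2j)\le C\ell$. Hence $w_{nd}(q)\ge c/\ell$. Theorem 3.1(2) completes the proof. ∎

### A.5 Proof of Proposition 4.1

Let $L_k$ be the Lipschitz constant of $y\mapsto x_k$. Then $L_0\le1$ and $L_{k+1}\le L(L_k+1)$, so $L_K\le(K+1)L^K$. For fixed $e$, the map $U\mapsto x_K-U$ is thus $(K+2)L^K$-Lipschitz. Couple $p$ and $\widehat p$ optimally and use the same noise. For every $\mathsf D\in\mathcal D$, this gives
$$
|\mathcal E_p(\mathsf D)-\mathcal E_{\widehat p}(\mathsf D)|\le(K+2)L^K\,W_2(\widehat p,p)/\sqrt d .
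$$
Apply this bound to $\widehat{\mathsf D}$ and to any competitor. ∎

## Appendix B. Widths of Structured Sources

### B.1 Proof of Proposition 3.1

Put $\sigma^2=\kappa/k$. Let $X'=X+\sigma Z$ and $Y=X'+\sigma Z'$, with independent Gaussian noises. The law $\mu$ of $X'$ has a smooth positive density and satisfies $\mathrm{LSI}(\kappa')$, where $\kappa'=\kappa+\sigma^2\le2\kappa$.

Let $(P_t)$ be the semigroup of the Dirichlet form $\int\|\nabla f\|^2d\mu$. Let $\Pi$ be the spectral projection of the associated nonnegative operator onto $[0,\lambda]$, with $\lambda=k/\kappa'$. Gross's theorem (1975) gives $\|P_tf\|_r\le\|f\|_2$ when $r-1=e^{2t/\kappa'}$. Since $\Pi f=P_tf_t$ for some $f_t$ with $\|f_t\|_2\le e^{\lambda t}\|f\|_2$,
$$
\|\Pi f\|_r\le(r-1)^{k/2}\|f\|_2,\qquad r\ge2.\tag{8}
$$

**A Hilbert–Schmidt bound.** Define $\mathcal Tf(y)=\mathbb E[\Pi f(X')\mid Y=y]$. By Jensen's inequality, the posterior density of $X'$ relative to $\mu$ is at most $e^{b(y)}$, where
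$$
b(y)=\frac1{2\sigma^2}\int\|y-x\|^2\,d\mu(x).
$$
This density integrates to one, so its $L^{r/(r-1)}(\mu)$ norm is at most $e^{b(y)/r}$. Hölder's inequality and (8), with $r=2+b(y)$, give
$$
\sup_{\|f\|_2\le1}|\mathcal Tf(y)|^2\le e^2(1+b(y))^k .
$$
The law of $Y$ satisfies $\mathrm{LSI}(3\kappa)$. The resulting Gaussian concentration gives $\big(\mathbb E\|Y-\mathbb EY\|^{2k}\big)^{1/k}\le C\kappa(d+k)$. Integrating over $y$, we obtain
$$
\|\mathcal T\|_{\rm HS}^2\le\big(Ck(d+k)\big)^k\le N/k
$$
if $C_*$ is large enough. Hence $\mathcal T=\mathcal T_N+\mathcal T'$, where $\mathcal T_N$ has rank at most $N$ and $\|\mathcal T'\|_{\rm op}^2\le1/k$.

**Approximation.** Let $\Phi$ be 1-Lipschitz, and center it under $\mu$. Apply the operators coordinatewise. Conditional expectation is the best predictor, so
$$
\big\|\Phi(X)-\mathbb E[\Phi(X')\mid Y]\big\|_{L^2}\le\|\Phi(X)-\Phi(X')\|_{L^2}+\|\Phi(X')-\Phi(Y)\|_{L^2}\le2\sigma\sqrt d .
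$$
The spectral theorem and the Poincaré inequality for $\mu$ give
$$
\|\Phi-\Pi\Phi\|_{L^2(\mu)}^2\le\frac d\lambda=\frac{\kappa'd}k,\qquad \|\mathcal T'\Phi\|_{L^2}^2\le\frac{\kappa'd}k .
$$
Thus $\Phi(X)$ is within $(2+2\sqrt2)\sqrt{\kappa d/k}$ of $\mathcal T_N\Phi(Y)$ in $L^2$. The coordinates of $\mathcal T_N\Phi$ lie in a function space of dimension at most $N$, so its values lie in a subspace of dimension at most $N$. The claim follows from (3). ∎

### B.2 Proof of Proposition 3.2

Let $(P_t)$ be the diffusion semigroup of $(\mathcal V,\pi)$, with generator $\Delta-\nabla H\cdot\nabla$. Nonnegative curvature implies that every transition law at time $t$ satisfies $\mathrm{LSI}(2t)$ (Bakry, Gentil and Ledoux, 2014, Theorem 5.5.2). This is the only substantive use of curvature.

Let $V\sim\pi$, $X=g(V)$ and $Y=X+\sqrt\varepsilon Z$. Let $a_y(v)$ be the density of $\mathcal N(g(v),\varepsilon I)$ at $y$, and define
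$$
\nu_{t,v}(y)=P_ta_y(v).
$$
Each $\nu_{t,v}$ is a probability density on $\mathbb R^d$ satisfying $\mathrm{LSI}(2t+\varepsilon)$. Its average over $v\sim\pi$ is the density of $Y$.

**Choice of time.** Define
$$
J(t)=\iint\frac{\|\nabla_v\nu_{t,v}(y)\|^2}{\nu_{t,v}(y)}\,dy\,d\pi(v).
$$
Apply the entropy dissipation identity to each $a_y$ and integrate over $y$. This gives
$$
\int_0^\infty J(t)\,dt\le\int\operatorname{Ent}_\pi(a_y)\,dy=I(V;Y)\le\frac d2\log\Big(1+\frac1\varepsilon\Big).
$$
The last step is the Gaussian channel capacity bound, together with $\operatorname{tr}\operatorname{Cov}X\le d$. It does not involve the dimension of $\mathcal V$.

Put $T=(1+1/\varepsilon)^{1/\varepsilon}$. Since $\int_1^T\varepsilon d\,t^{-1}dt=d\log(1+1/\varepsilon)$, some $t\in[1,T]$ satisfies
$$
tJ(t)\le\varepsilon d.\tag{9}
$$
Fix this $t$ and write $\nu_v=\nu_{t,v}$. These laws satisfy $\mathrm{LSI}(3t)$, and hence the Poincaré inequality with constant $3t$.

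**Variation of the second moments.** Let $\Phi:\mathbb R^d\to\mathbb R^M$ be 1-Lipschitz. By truncation, mollification and (3), we may assume that it is bounded and smooth. Define
$$
\Sigma(v)=\int\Phi\Phi^\top d\nu_v+\frac\varepsilon MI,\qquad B(v)=\Sigma(v)^{1/2}.
$$
Fix $v$ and a unit tangent direction, and denote the derivative in that direction by $\partial$. Work in an eigenbasis of $\Sigma(v)$, with eigenvalues $s_a>0$. Define a symmetric matrix $K$ and a number $Q$ by
$$
K_{ab}=\frac{(\partial\Sigma)_{ab}}{s_a+s_b},\qquad Q=\operatorname{tr}(K\,\partial\Sigma)=2\operatorname{tr}(K^2\Sigma).
$$
Differentiating $B^2=\Sigma$ gives $(\partial B)_{ab}=(\partial\Sigma)_{ab}/(\sqrt{s_a}+\sqrt{s_b})$. Hence $\|\partial B\|_F^2\le Q$.

With $K$ held fixed, we also have
$$
Q=\operatorname{Cov}_{\nu_v}\big(\Phi^\top K\Phi,\ \partial\log\nu_v\big).
$$
Since $\Phi$ is 1-Lipschitz, $\|\nabla(\Phi^\top K\Phi)\|\le2\|K\Phi\|$. The Poincaré inequality for $\nu_v$ gives
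$$
\operatorname{Var}_{\nu_v}(\Phi^\top K\Phi)\le12t\operatorname{tr}(K^2\Sigma)=6tQ .
$$
By Cauchy–Schwarz, $Q\le6t\int(\partial\nu_v)^2/\nu_v\,dy$. Sum over an orthonormal tangent basis and integrate over $v$. With (9),
$$
\mathbb E_\pi\|\nabla B\|_F^2\le6tJ(t)\le6\varepsilon d .
$$
Now apply the spectral gap of $\pi$ to each entry of $B$. For independent $V,V'\sim\pi$, we get $\mathbb E\|B(V)-B(V')\|_F^2\le12\varepsilon d$. Thus some $v_0$ satisfies
$$
\mathbb E\|B(V)-B(v_0)\|_F^2\le12\varepsilon d.\tag{10}
$$

**One piece suffices.** Put $k=T/\varepsilon\le(2/\varepsilon)^{2/\varepsilon}$. Proposition 3.1 gives $w_{N-1}(\nu_{v_0})\le75\varepsilon$. Adding the mean to the corresponding principal directions gives a linear subspace of dimension at most $N$. Let $\Pi^\perp$ project onto its orthogonal complement. Then
$$
\|\Pi^\perp B(v_0)\|_F^2=\operatorname{tr}\big(\Pi^\perp\Sigma(v_0)\big)\le76\varepsilon d .
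$$
By (10),
$$
\mathbb E\|\Pi^\perp\Phi(Y)\|^2\le\mathbb E\|\Pi^\perp B(V)\|_F^2\le2(76+12)\varepsilon d .
$$
Finally, $\|\Phi(X)-\Phi(Y)\|_{L^2}^2\le\varepsilon d$. Hence $\tau_N(\Phi(X))^2\le C\varepsilon d$ by (3). ∎

### B.3 Proof of Proposition 3.3

For a finite nonempty set $\Xi\subset\mathbb Z^m\setminus\{0\}$, define
$$
\varphi_\Xi(v)=|\Xi|^{-1/2}\big(e^{i\langle\xi,v\rangle}\big)_{\xi\in\Xi},\qquad v\in\mathbb R^m,
$$
and regard it as a real vector. Let $V$ be uniform on $[0,2\pi]^m$. Then $\varphi_\Xi(V)$ is a centered unit vector. Orthogonality of characters shows that its covariance is at most $I/|\Xi|$. Therefore
$$
\tau_N(\varphi_\Xi(V))^2\ge\tfrac12\quad\text{for }N\le|\Xi|/2,
\qquad
\operatorname{Lip}(\varphi_\Xi)^2\le\Big\|\frac1{|\Xi|}\sum_{\xi\in\Xi}\xi\xi^\top\Big\|_{\rm op}.\tag{11}
$$
Let $\Xi_k$ be the vectors in $\{0,\pm1\}^m$ with exactly $k$ nonzero entries. There are $2^k\binom mk$ of them, and the average of $\xi\xi^\top$ over $\Xi_k$ is $(k/m)I$.

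**Part 1.** Take $m=d$. Applying $2\pi$ times the normal distribution function to each coordinate sends the standard Gaussian to $V$. This map is $\sqrt{2\pi}$-Lipschitz. Its composition with $\sqrt{d/(2\pi k)}\,\varphi_{\Xi_k}$ is 1-Lipschitz, and (11) gives the claim.

**Part 2: removing low frequencies.** Put $k=20j$ and $x=m/(10j)\ge2$. An integer vector with $\|\xi\|^2\le j$ has $\|\xi\|_1\le j$. The number of such vectors is at most
$$
\binom{2m+j}j\le b_0:=\Big(\frac{9m}j\Big)^j=(90x)^j\le x^{8j}.
$$
Choose a prime $P\in[4b_0,8b_0]$ and a uniformly random $a\in\{0,\dots,P-1\}^m$. Define
$$
\Lambda=\{\xi\in\mathbb Z^m:\langle a,\xi\rangle\equiv0\pmod P\},\qquad\Xi=\Xi_k\cap\Lambda .
$$
Each nonzero $\xi$ with $\|\xi\|^2\le j$ is nonzero modulo $P$, so it lies in $\Lambda$ with probability $1/P$. With probability at least $3/4$, none of these vectors lies in $\Lambda$.

Let $R=\mathbb E|\Xi|=|\Xi_k|/P$. Since $|\Xi_k|\ge x^{20j}$, we have $R\ge x^{9j}$. Also $x^j\ge jx=m/10$, so $R\ge(m/10)^9\ge256m^2$ for $m\ge50$.

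Vectors $\xi\ne\pm\xi'$ in $\Xi_k$ are linearly independent modulo $P$. Their membership events are therefore independent, and
$$
\operatorname{Var}|\Xi|\le2R,\qquad
\mathbb E\Big\|\sum_{\xi\in\Xi}\xi\xi^\top-\frac{Rk}mI\Big\|_F^2\le2Rk^2 .
$$
Apply Chebyshev's inequality with thresholds $R/4$ and $Rk/(4m)$. The two failure probabilities sum to at most $32(1+m^2)/R\le1/4$. We can thus fix $a$ such that
$$
\min_{\xi\in\Lambda\setminus\{0\}}\|\xi\|^2>j,\qquad
|\Xi|\ge\tfrac34R\ge2x^j,\qquad
\frac1{|\Xi|}\sum_{\xi\in\Xi}\xi\xi^\top\preceq\frac{2k}mI.\tag{12}
$$

Write $\varphi=\varphi_\Xi$ and $L=\sqrt{2k/m}$, so that $\varphi$ is $L$-Lipschitz. Let
$$
\Gamma=2\pi\mathbb Z^m+\mathbb Z\,\frac{2\pi a}P .
$$
The $\Gamma$-periodic characters are exactly those with frequency in $\Lambda$. Hence $\varphi$ is $\Gamma$-periodic. By (12), the flat torus $\mathcal V=\mathbb R^m/(\sqrt j\,\Gamma)$ has spectral gap at least one.

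**Part 2: mapping the torus into $\mathbb R^d$.** Let $b=\lceil54\sqrt k\rceil$ and $\mathcal G=(2\pi/b)\mathbb Z^m+\Gamma$. Every point of $\mathbb R^m$ lies within $\pi\sqrt m/b$ of $\mathcal G$, and $\varphi(\mathcal G)$ has at most $b^m$ elements.

We have $\log(b^m)\le Cm\log(2j)$. If $C_1$ is large enough, the Johnson–Lindenstrauss lemma gives a linear map $F$ into $\mathbb R^d$ with
$$
\tfrac12\|z-z'\|\le\|Fz-Fz'\|\le\|z-z'\|,\qquad z,z'\in\varphi(\mathcal G).
$$
Extend $Fz\mapsto z$ from this finite set to a 2-Lipschitz map $\Psi$ on $\mathbb R^d$.

The $L$-Lipschitz extensions of $F\varphi|_{\mathcal G}$ to $\mathbb R^m$ form a nonempty convex set, compact for pointwise convergence. Translations by $\Gamma$ act on this set as commuting continuous affine maps. The Markov–Kakutani fixed point theorem gives a $\Gamma$-periodic extension $h$. Comparing $v$ with a nearest point of $\mathcal G$ shows that
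$$
\|\Psi(h(v))-\varphi(v)\|\le\frac{3L\pi\sqrt m}b\le\frac14\qquad\text{for all }v.\tag{13}
$$

Define
$$
g(v)=\frac{\sqrt j}L\,h\Big(\frac v{\sqrt j}\Big),\qquad
\Phi(y)=\frac{\sqrt j}{2L}\,\Psi\Big(\frac{Ly}{\sqrt j}\Big).
$$
Both maps are 1-Lipschitz, and $g$ is defined on $\mathcal V$. The law $q$ of $X=g(\sqrt j\,V)$ therefore belongs to $\mathcal Q_{\rm gap}$. For $N\le x^j$, equations (3), (11) and (13) give
$$
\tau_N(\Phi(X))^2\ge\frac j{4L^2}\Big(\frac1{\sqrt2}-\frac14\Big)^2=\frac m{160}\Big(\frac1{\sqrt2}-\frac14\Big)^2\ge\frac m{1000}.\qquad∎
$$
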